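\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\bC}{\mathbf C}
\newcommand{\He}{\mathsf H}

\begin{document}
\title{Explicit efficient estimators for scalar stochastic differential equations without a polynomial step-size condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of the drift and diffusion parameters of an ergodic scalar stochastic differential equation from $N$ observations with time step $h$. Outside a few solvable models, the usual explicit estimators (Euler--Maruyama, splitting, Kessler, Hermite) have a bias of polynomial order in $h$. Their efficiency requires $Nh^p\to0$, and a larger $p$ requires more derivatives of the coefficients. We construct one explicit estimator which is efficient as soon as $Nh\to\infty$ and $h\log N\to0$. It needs no differentiability, or even continuity, in the state variable. It allows square-root degeneracy at the boundary, superlinear growth and an unknown H\"older exponent. The estimator is built from two exact local martingales, both given by one-dimensional integrals. To prove efficiency, we establish local asymptotic normality of the exact likelihood for the same class, whenever $h\to0$ and $Nh\to\infty$. This rests on a heat kernel bound whose constants do not depend on the diffusion. We also give $q$-H\"older coefficients, for each $q\le1/2$, for which the Euler--Maruyama estimator misses the optimal rate under every such design.
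\end{abstract}
\noindent{\small\textbf{Keywords:} Asymptotic efficiency, discretely observed diffusions, H\"older diffusion coefficients, local asymptotic normality, martingale estimating functions, speed measure}

\section{Introduction}
This paper concerns scalar stochastic differential equations (SDEs)
\begin{equation}\label{sde}
dX_t=f(X_t;\alpha)\,dt+g(X_t;\sigma)\,dW_t
\end{equation}
on an open interval $\X$, where $W$ is a Wiener process. The parameter $\alpha=(\theta,\sigma)\in\Theta\subset\R^{d_1}\times\R^{d_2}$ is to be estimated from observations at the times $t_k=kh$, $k=0,\dots,N$. We write $T=Nh$. The drift may depend on both parts of $\alpha$. The coefficient $g$ may be rough inside $\X$ and may vanish at its endpoints. Examples include the Cox--Ingersoll--Ross (CIR) process, Wright--Fisher diffusions with selection, the Ahn--Gao model and the Chan--Karolyi--Longstaff--Sanders (CKLS) model.

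The transition density is seldom known, so it is usually replaced by a small-time approximation. The resulting bias must be smaller than the statistical error, which for $\sigma$ is $N^{-1/2}$. This restricts the amount of data that can be used at a given step. The Euler--Maruyama (EuM) estimator needs $Nh^2\to0$ \cite{FZ}. Corrections relax this to $Nh^3\to0$ \cite{Yoshida} and to $Nh^p\to0$ \cite{Kessler}, with a contrast whose length and smoothness requirements grow with $p$. Density expansions in the tradition of A\"it-Sahalia \cite{AS} are similar: Nguyen \cite{Nguyen} recently proved efficiency of an expansion of order $K$ when $Nh^{K+1}\to0$.

Splitting estimators \cite{PSD} aim at simple formulas which remain accurate for larger steps. Fang, Span\`o and Tamborrino \cite{FST} developed them for scalar SDEs with H\"older multiplicative noise. They split off the reducible equation with drift $gg'/2$, which the Lamperti transform solves exactly. Their estimators perform well at large steps in simulations. However, their asymptotic normality theorem for the Lie--Trotter (LT) estimator still assumes $Nh^2\to0$, and the construction needs $g$ to be differentiable with $gg'$ locally Lipschitz. This leaves the question behind their work open: is there an explicit efficient estimator which tolerates both large steps and noise that is only H\"older continuous?

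Exact martingale estimating functions \cite{BS} need no step-size condition. For smooth coefficients, S\o rensen \cite{Sorensen}, following Jacobsen \cite{Jacobsen}, gave conditions for their efficiency. The known explicit ones use closed-form conditional moments or eigenfunctions \cite{KS}, as for Pearson diffusions \cite{FS} and in particular the CIR process \cite{CHM}. The moment conditions of Hansen and Scheinkman \cite{HS} are explicit in general. They do not change when the generator is multiplied by a constant, so they cannot identify the time scale.

Our starting point is that every scalar generator $\mathcal L$ has two equations solvable by quadrature, $\mathcal LS=0$ and $\mathcal LU=1$. We restart their solutions at each observation. They then behave like the increment and the squared increment, but their compensators are known exactly. The functions themselves are classical. The first is the scale function. The second appears in Feller's test for explosions \cite[Section 5.5]{KaSh}, and Ankirchner, Kruse and Urusov \cite{AKU} used it to simulate irregular SDEs. We use them for inference, with a cut-off whose effect is exponentially small.

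The main results are the following.
\begin{enumerate}
\item An explicit estimator of $(\theta,\sigma)$, for coefficients that are only measurable in the state variable, which:
\begin{itemize}
\item[(i)] is consistent whenever $h\to0$ and $T\to\infty$, with a discretisation error that can be made smaller than every power of $h$ (Theorem \ref{main});
\item[(ii)] is asymptotically normal and efficient if $h\log N\to0$, and with no such condition for bounded, uniformly elliptic coefficients (Corollaries \ref{normal} and \ref{efficient}).
\end{itemize}
\item The matching information bound, through:
\begin{itemize}
\item[(i)] a Hellinger inequality for time changes, with one constant for all the diffusions considered and all steps (Proposition \ref{hellinger});
\item[(ii)] local asymptotic normality (LAN), with no further relation between $N$ and $h$ (Theorem \ref{lan}).
\end{itemize}
\end{enumerate}
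The condition $h\log N\to0$ follows from $Nh^p\to0$ for any $p$, and it also allows $N=\exp(h^{-\beta})$ for every $\beta\in(0,1)$. The closest LAN results we know are Gobet's \cite{Gobet}, for smooth uniformly elliptic coefficients, and two recent results on the drift parameters of the CIR and CKLS models \cite{Ning,CKLS}.

Section \ref{model} gives the assumptions and the estimator. Section \ref{onestep} contains two one-step bounds, and Section \ref{inference} the asymptotic results. Examples follow in Section \ref{examples} and a discussion in Section \ref{conclusion}. The longer proofs are in Appendices \ref{appA} and \ref{appB}.

\section{Model and properties}\label{model}
Let $\Theta$ be a compact box in $\R^d$, $d=d_1+d_2$, with the true value $\alpha_0$ in its interior. We write $f_0,g_0$ for the true coefficients and $\partial^j$ for parameter derivatives with multi-index $j$.

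\begin{assumption}\label{A1}
The functions $f$ and $g>0$ are Borel in $x$ and of class $C^{d+3}$ in the parameter. There are continuous functions $\gamma>0$, $\Lambda\ge1$ and $F\ge1$ on $\X$ such that, on $\X\times\Theta$,
\[
\frac{\gamma}{\Lambda}\le g\le\gamma,\qquad |\partial^j\log g|\le\Lambda\quad(1\le|j|\le d+3),\qquad |\partial^jf|\le F\gamma\quad(|j|\le d+3).
\]
\end{assumption}
Such envelopes exist as soon as $f$, $\log g$ and their parameter derivatives are locally bounded. Put
\[
e_\alpha(x,y)=\exp\Big(-\int_x^y\frac{2f(z;\alpha)}{g^2(z;\sigma)}\,dz\Big).
\]
A scale function $s$ has derivative proportional to $e_\alpha(x,\cdot)$. The corresponding speed measure is $m(dx)=2\,dx/(g^2s')$.

\begin{assumption}\label{A2}
\begin{itemize}
\item[(i)] For each $\alpha$, $s$ maps $\X$ onto $\R$ and $m$ is finite. We denote by $\mu_0$ the normalised speed measure at $\alpha_0$.
\item[(ii)] $\int F^2\Lambda^n\,d\mu_0<\infty$ for every $n$.
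\item[(iii)] If $g(\cdot;\sigma)=g_0$ a.e., then $\sigma=\sigma_0$. If $f(\cdot;\theta,\sigma_0)=f_0$ a.e., then $\theta=\theta_0$.
\item[(iv)] The matrix $\bC=\operatorname{diag}(\bC_\theta,\bC_\sigma)$ is invertible, where, at $\alpha_0$,
\[
\bC_\theta=\int\frac{\partial_\theta f\,\partial_\theta f^{\top}}{g^2}\,d\mu_0,\qquad
\bC_\sigma=2\int\frac{\partial_\sigma g\,\partial_\sigma g^{\top}}{g^2}\,d\mu_0 .
\]
\end{itemize}
\end{assumption}
When $g$ is $\sigma$ times a known continuous function, $\Lambda$ can be taken constant. Then (ii) only asks for $F\in L^2(\mu_0)$, an envelope form of finite information.

Under these assumptions \eqref{sde} has a weak solution which is unique in law, stays in $\X$, and is ergodic and reversible \cite{IM,KaSh}. We use weak solutions because pathwise uniqueness can fail for H\"older exponents below $1/2$ \cite{Barlow}. The initial value has an arbitrary Lebesgue density, which is kept fixed when $\alpha$ varies.

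\subsection{Two exact local martingales}
For $x,y\in\X$ define
\begin{equation}\label{SU}
\begin{gathered}
S_\alpha(x,y)=\int_x^ye_\alpha(x,z)\,dz,\qquad U_\alpha(x,y)=\int_x^yV_\alpha(x,z)\,dz,\\
\text{where}\quad V_\alpha(x,y)=\int_x^y\frac{2e_\alpha(z,y)}{g^2(z;\sigma)}\,dz .
\end{gathered}
\end{equation}
For zero drift and constant $g$, these are $S=y-x$ and $U=(y-x)^2/g^2$.

\begin{lemma}\label{ito}
Let $c_\alpha=f_0/g_0-g_0f(\cdot;\alpha)/g^2(\cdot;\sigma)$. Under $\PP_{\alpha_0}$, for every $x$ and $\alpha$,
\begin{align*}
dS_\alpha(x,X_t)&=e_\alpha(x,X_t)g_0(X_t)\big(dW_t+c_\alpha(X_t)dt\big),\\
dU_\alpha(x,X_t)&=V_\alpha(x,X_t)g_0(X_t)\big(dW_t+c_\alpha(X_t)dt\big)+\frac{g_0^2(X_t)}{g^2(X_t;\sigma)}\,dt .
\end{align*}
In particular, $S_{\alpha_0}(x,X_t)$ and $U_{\alpha_0}(x,X_t)-t$ are local martingales.
\end{lemma}
\begin{proof}
The $y$-derivatives $e_\alpha$ and $V_\alpha$ are locally Lipschitz. Almost everywhere, $\partial_ye_\alpha=-2fe_\alpha/g^2$ and $\partial_yV_\alpha=2(1-fV_\alpha)/g^2$. It\^o's formula holds for such functions, by the It\^o--Tanaka and occupation time formulas.
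\end{proof}

\subsection{Estimators}
With the weights $w_\alpha=\partial_\theta f/g^2$ and $a_\sigma=\partial_\sigma\log g$, set
\begin{equation}\label{Psi}
\Psi_\alpha(x,y)=\begin{pmatrix}w_\alpha(x)\,S_\alpha(x,y)\\[2pt] a_\sigma(x)\,\big(U_\alpha(x,y)/h-1\big)\end{pmatrix}.
\end{equation}
These are the weights suggested by the efficiency conditions of \cite{Jacobsen,Sorensen}.

The local martingales of Lemma \ref{ito} need not be martingales. For the CIR process, for instance, $S$ is unbounded near the origin. We therefore discard some steps. Given $\rho=\rho_N\in(0,\infty]$, let
\[
J(x)=\{y\in\R:|y-x|\le\rho\gamma(x)\}.
\]
Call $x$ \emph{admissible} if $J(x)\subset\X$, each of $\gamma,\Lambda,F$ varies by at most a factor $2$ on $J(x)$, and $\sqrt h\,F(x)\Lambda(x)^2\le1$. Let $\chi_k=1$ if $X_{t_{k-1}}$ is admissible and $X_{t_k}\in J(X_{t_{k-1}})$, and $\chi_k=0$ otherwise. This rule does not involve the parameter. The estimating function is
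\begin{equation}\label{G}
G_N(\alpha)=\begin{pmatrix}G^\theta_N(\alpha)\\G^\sigma_N(\alpha)\end{pmatrix}=\sum_{k=1}^N\chi_k\,\Psi_\alpha(X_{t_{k-1}},X_{t_k}).
\end{equation}

A preliminary estimator $\tilde\alpha_N=(\tilde\theta_N,\tilde\sigma_N)$ serves only to choose between roots. With $\Delta_kX=X_{t_k}-X_{t_{k-1}}$, let
\begin{align*}
\tilde\sigma_N&\in\arg\min_\sigma\sum_k\chi_k\Big[\log g(X_{t_{k-1}};\sigma)+\frac{(\Delta_kX)^2}{2h\,g^2(X_{t_{k-1}};\sigma)}\Big],\\
\tilde\theta_N&\in\arg\min_\theta\sum_k\chi_k\,\frac{\big(\Delta_kX-hf(X_{t_{k-1}};\theta,\tilde\sigma_N)\big)^2}{\gamma^2(X_{t_{k-1}})}.
\end{align*}
The estimator $\hat\alpha_N$ is a zero of $G_N$ nearest to $\tilde\alpha_N$. If there is no zero, we put $\hat\alpha_N=\tilde\alpha_N$.

\begin{assumption}\label{A3}
As $N\to\infty$, we have $h\to0$, $T\to\infty$ and $\rho^2/(h\log(1/h))\to\infty$. Every $x\in\X$ is admissible for large $N$.
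\end{assumption}
The last requirement is automatic if $\rho\to0$, however slowly. We write
\[
\delta_N=\exp\big(-\rho^2/(9h)\big).
\]

\begin{remark}
Let $u=U_\alpha(x_*,\cdot)$ for one fixed $x_*$. Then $S_\alpha(x,y)=(s(y)-s(x))/s'(x)$ and $U_\alpha(x,y)=u(y)-u(x)-u'(x)S_\alpha(x,y)$. Evaluating $G_N(\alpha)$ thus takes four primitives on the range of the data and one pass through the sample.
\end{remark}

\section{One-step accuracy and sensitivity to time changes}\label{onestep}
The first result bounds the bias caused by the cut-off. It may be compared with the one-step errors $O(h^2)$ and $O(h^3)$ of the LT and Strang schemes in \cite{FST}.

\begin{proposition}[One-step accuracy]\label{bias}
Under Assumptions \ref{A1}--\ref{A3} there is $n=n(d)$ such that, for large $N$ and all $x\in\X$,
\[
\big|\E_{\alpha_0}[\chi_1\Psi_{\alpha_0}(X_0,X_h)\mid X_0=x]\big|\le F(x)\Lambda(x)^n\,h\,\delta_N .
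\]
\end{proposition}

For efficiency, we must also show that the discarded steps carry little information, although we have no control of the transition density near the boundary. The next result does this. Let $\He$ be the $L^2$ distance between square roots of densities. Fix a $C^1$ scale function $s$ from $\X$ onto $\R$ with $s'>0$. Consider finite speed measures $m$ whose densities are locally bounded above and away from zero. Let $Q_m$ be the law of $(X_0,X_h)$ for the stationary diffusion with scale $s$ and speed $m$.

\begin{proposition}[Sensitivity to time changes]\label{hellinger}
There is an absolute constant $C$ such that, for all such $s$, all such measures $m$ and $e^bm$, and all $h>0$,
\[
\He(Q_m,Q_{e^bm})\le C\sup_{0\le t\le1}\|b\|_{L^9(\pi_t)},\qquad \pi_t=\frac{e^{tb}m}{\int e^{tb}\,dm}.
\]
\end{proposition}

\section{Parameter inference via exact local martingales}\label{inference}
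Let $D_N=\operatorname{diag}(\sqrt T\,I_{d_1},\sqrt N\,I_{d_2})$ and $\xi_k=(W_{t_k}-W_{t_{k-1}})/\sqrt h$. Define
\[
\Delta_N=\frac1{\sqrt N}\sum_{k=1}^N\ell(X_{t_{k-1}},\xi_k),\qquad
\ell(x,z)=\begin{pmatrix}z\,\partial_\theta f(x;\alpha_0)/g_0(x)\\ (z^2-1)\,a_{\sigma_0}(x)\end{pmatrix}.
\]
Limits are under $\PP_{\alpha_0}$ unless stated otherwise.

\subsection{Consistency of the estimator}
\begin{theorem}[Consistency and error expansion]\label{main}
Under Assumptions \ref{A1}--\ref{A3}, $\hat\alpha_N\to\alpha_0$ in probability, $\Delta_N\xrightarrow{d}\mathcal N(0,\bC)$, and
\begin{equation}\label{expansion}
D_N(\hat\alpha_N-\alpha_0)=\bC^{-1}\Delta_N+o_\PP(1)+O_\PP\big(\sqrt T\,\delta_N\big).
\end{equation}
\end{theorem}
The theorem places no upper bound on $N$ in terms of $h$. However large the sample, discretisation adds at most $O_\PP(\delta_N)$ to the estimation error.

\subsection{Asymptotic normality of the estimator}
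\begin{corollary}[Asymptotic normality]\label{normal}
Let Assumptions \ref{A1} and \ref{A2} hold, with $h\to0$ and $T\to\infty$. Suppose that either
\begin{itemize}
\item[(a)] $h\log N\to0$ and $\rho=(h\log N)^{1/4}$; or
\item[(b)] $\X=\R$, the envelopes $\gamma,\Lambda,F$ are constant, and $\rho=\infty$.
\end{itemize}
Then
\[
\begin{pmatrix}\sqrt{Nh}\,(\hat\theta_N-\theta_0)\\ \sqrt N\,(\hat\sigma_N-\sigma_0)\end{pmatrix}=\bC^{-1}\Delta_N+o_\PP(1)\xrightarrow{d}\mathcal N(0,\bC^{-1}).
\]
\end{corollary}
\begin{proof}
In case (a), $\rho\to0$ and $\rho^2/(h\log N)\to\infty$. Since $N\ge1/h$ eventually, Assumption \ref{A3} holds, and $\delta_N$ is smaller than every power of $1/N$. In case (b), all points are admissible for small $h$, and $\delta_N=0$.
\end{proof}

\subsection{Efficiency of the estimator}
Let $\PP^N_\alpha$ be the exact law of the observations.
\begin{theorem}[LAN]\label{lan}
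Let Assumptions \ref{A1} and \ref{A2} hold, with $h\to0$ and $T\to\infty$. If $u_N\to u$ in $\R^d$ and $\alpha_N=\alpha_0+D_N^{-1}u_N$, then
\[
\log\frac{d\PP^N_{\alpha_N}}{d\PP^N_{\alpha_0}}=u^\top\Delta_N-\frac12u^\top\bC u+o_\PP(1),\qquad \Delta_N\xrightarrow{d}\mathcal N(0,\bC).
\]
\end{theorem}

\begin{corollary}[Efficiency]\label{efficient}
Under the conditions of Corollary \ref{normal}, $D_N(\hat\alpha_N-\alpha_N)\xrightarrow{d}\mathcal N(0,\bC^{-1})$ under $\PP^N_{\alpha_N}$, for every sequence $\alpha_N$ as above. If another estimator has, in the same sense, a limit law which does not depend on $u$, that law is a convolution of $\mathcal N(0,\bC^{-1})$ with a probability measure.
\end{corollary}
\begin{proof}
Taking unit vectors for $u$ in Theorem \ref{lan} shows that $\Delta_N$ is a function of the observations up to $o_\PP(1)$. The claims now follow from Le Cam's third lemma and the convolution theorem \cite[Sections 3.10 and 3.11]{VW}.
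\end{proof}

\section{Examples}\label{examples}
\subsection{Degenerate and superlinear models}
Table \ref{tab} lists envelopes for several models. In each row $\Theta$ is a compact box in the stated region, with $\sigma>0$. The recurrence and moment conditions can be read off the scale and speed densities. For the CIR process, $\mu_0$ is a Gamma law with shape $2\theta_1/\sigma^2$, so $F\in L^2(\mu_0)$ exactly under the strict Feller condition. For the CKLS model with exponent $q\in(1/2,1)$, $\mu_0$ has all positive and negative moments. The exponent is therefore estimated efficiently along with the other parameters.

\begin{table}[ht]
\centering\scriptsize
\begin{tabular}{lllll}
\toprule
Model&$f$&$g$&Region&$F$, up to a constant\\ \midrule
CIR&$\theta_1-\theta_2x$&$\sigma\sqrt x$&$2\theta_1>\sigma^2,\ \theta_2>0$&$x^{1/2}+x^{-1/2}$\\
Wright--Fisher&$\theta_1(1-x)-\theta_2x+\theta_3x(1-x)$&$\sigma\sqrt{x(1-x)}$&$2\theta_1,2\theta_2>\sigma^2$&$(x(1-x))^{-1/2}$\\
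Student&$\theta_1-\theta_2x$&$\sigma\sqrt{1+x^2}$&$\theta_2>0$&$1$\\
Ahn--Gao&$\theta_1x-\theta_2x^2$&$\sigma x^{3/2}$&$\theta_1,\theta_2>0$&$x^{1/2}+x^{-1/2}$\\
Ginzburg--Landau&$(\theta_1+\sigma^2/2)x-\theta_2x^3$&$\sigma x$&$\theta_1,\theta_2>0$&$1+x^2$\\
CKLS&$\theta_1-\theta_2x$&$\sigma x^q$&$\theta_1,\theta_2>0,\ \frac12<q<1$&$x+x^{-1}$\\ \bottomrule
\end{tabular}
\caption{In all rows $\gamma=\sup_\Theta g$. In the first five $\Lambda$ is constant. In the last one the diffusion parameter is $(\sigma,q)$ and $\Lambda$ is a multiple of $x+x^{-1}$.}\label{tab}
\end{table}

\subsection{A nowhere differentiable diffusion coefficient}
Let $0<q\le1/2$, and let $\omega(x)=\sum_{l\ge0}2^{-lq}\cos(2^lx)$ be the $q$-H\"older Weierstrass function. The model
\begin{equation}\label{rough}
dX_t=-X_t\,dt+\sigma e^{\omega(X_t)/2}\,dW_t
\end{equation}
satisfies Assumptions \ref{A1} and \ref{A2}, so $\hat\sigma_N$ is efficient when $h\log N\to0$. The splitting of \cite{FST} is unavailable because $g'$ does not exist. The EuM estimator
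\[
\hat\sigma^2_{\rm EuM}=\frac1T\sum_ke^{-\omega(X_{t_{k-1}})}(\Delta_kX+hX_{t_{k-1}})^2
\]
is available, but it does not attain the rate $\sqrt N$.

\begin{proposition}\label{euler}
In model \eqref{rough} there is $c>0$ such that $\PP(\hat\sigma^2_{\rm EuM}-\sigma_0^2\ge ch^q)\to1$ whenever $h\to0$ and $T\to\infty$. In particular, $\sqrt N(\hat\sigma^2_{\rm EuM}-\sigma_0^2)\to\infty$ in probability.
\end{proposition}

\section{Conclusion}\label{conclusion}
For ergodic scalar SDEs, explicit efficient estimation needs neither a polynomial step-size condition nor smoothness in the state variable. The single function \eqref{Psi} covers all the designs for which expansions of increasing order have been developed.

Some limits should be noted. We assume more smoothness in the parameter than \cite{FST}. The condition $h\log N\to0$ is shown to be sufficient, not necessary. Assumption \ref{A2} excludes attainable boundaries and infinite information, and hence the CIR process at or below the Feller threshold. The quadratures \eqref{SU} are specific to dimension one. Finally, the results are asymptotic, and we have not made a finite-sample comparison with splitting estimators.

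\begin{thebibliography}{99}\small
\bibitem{AS} Y. A\"it-Sahalia. Maximum likelihood estimation of discretely sampled diffusions: a closed-form approximation approach. \emph{Econometrica} 70 (2002).
\bibitem{AC} R. Altmeyer and J. Chorowski. Estimation error for occupation time functionals of stationary Markov processes. \emph{Stochastic Process. Appl.} 128 (2018).
\bibitem{AKU} S. Ankirchner, T. Kruse and M. Urusov. A functional limit theorem for irregular SDEs. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 53 (2017).
\bibitem{Barlow} M. T. Barlow. One-dimensional stochastic differential equations with no strong solution. \emph{J. London Math. Soc.} 26 (1982).
\bibitem{BS} B. M. Bibby and M. S\o rensen. Martingale estimation functions for discretely observed diffusion processes. \emph{Bernoulli} 1 (1995).
\bibitem{CF} Z.-Q. Chen and M. Fukushima. \emph{Symmetric Markov Processes, Time Change, and Boundary Theory}. Princeton, 2012.
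\bibitem{CHM} Y. Cheng, N. Hufnagel and H. Masuda. Estimation of ergodic square-root diffusion under high-frequency sampling. \emph{Econom. Stat.} 32 (2024).
\bibitem{Davies} E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. \emph{Amer. J. Math.} 109 (1987).
\bibitem{FST} B. Fang, D. Span\`o and M. Tamborrino. Splitting schemes and estimators for stochastic differential equations with H\"older multiplicative noise. arXiv:2605.16900 (2026).
\bibitem{FZ} D. Florens-Zmirou. Approximate discrete-time schemes for statistics of diffusion processes. \emph{Statistics} 20 (1989).
\bibitem{FS} J. L. Forman and M. S\o rensen. The Pearson diffusions: a class of statistically tractable diffusion processes. \emph{Scand. J. Statist.} 35 (2008).
\bibitem{Glaeser} G. Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier} 13 (1963).
\bibitem{Gobet} E. Gobet. LAN property for ergodic diffusions with discrete observations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38 (2002).
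\bibitem{HS} L. P. Hansen and J. A. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63 (1995).
\bibitem{IM} K. It\^o and H. P. McKean. \emph{Diffusion Processes and their Sample Paths}. Springer, 1965.
\bibitem{Jacobsen} M. Jacobsen. Discretely observed diffusions: classes of estimating functions and small $\Delta$-optimality. \emph{Scand. J. Statist.} 28 (2001).
\bibitem{KK} I. S. Kac and M. G. Krein. Criteria for the discreteness of the spectrum of a singular string. \emph{Izv. Vyssh. Uchebn. Zaved. Mat.} (1958).
\bibitem{KaSh} I. Karatzas and S. E. Shreve. \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.
\bibitem{Kessler} M. Kessler. Estimation of an ergodic diffusion from discrete observations. \emph{Scand. J. Statist.} 24 (1997).
\bibitem{KS} M. Kessler and M. S\o rensen. Estimating equations based on eigenfunctions for a discretely observed diffusion process. \emph{Bernoulli} 5 (1999).
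\bibitem{LY} L. Le Cam and G. L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16 (1988).
\bibitem{CKLS} Local asymptotic normality for CKLS drift parameters under high-frequency sampling. Preprint, arXiv:2612.12611 (2026).
\bibitem{Nguyen} D. Nguyen. Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675 (2026).
\bibitem{Ning} B. Ning. Local asymptotic normality for Cox--Ingersoll--Ross drift parameters under high-frequency sampling and the strict Feller condition. arXiv:2611.19479 (2026).
\bibitem{PSD} P. Pilipovic, A. Samson and S. Ditlevsen. Parameter estimation in nonlinear multivariate stochastic differential equations based on splitting schemes. \emph{Ann. Statist.} 52 (2024).
\bibitem{Sorensen} M. S\o rensen. Efficient estimation for ergodic diffusion processes sampled at high frequency. arXiv:2401.04689 (2024).
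\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Yoshida} N. Yoshida. Estimation for diffusion processes from discrete observation. \emph{J. Multivariate Anal.} 41 (1992).
\end{thebibliography}

\appendix
\section{Proofs of the one-step results}\label{appA}
Constants $C,c$ and exponents $n$ may change from line to line. They never depend on $N$ or $h$.

\subsection{Auxiliary results}
The first lemma is a form of Glaeser's inequality \cite{Glaeser}.
\begin{lemma}\label{glaeser}
Let $P$ be holomorphic on $\{|\varepsilon|<\varepsilon_0\}$ and positive for real $\varepsilon$, with $|P-P(0)|\le M$. For real $|\varepsilon|\le\varepsilon_0/4$,
\[
|P'(\varepsilon)|^2\le C\varepsilon_0^{-2}P(\varepsilon)M,\qquad \big|\sqrt{P(\varepsilon)}-\sqrt{P(0)}\big|\le C\varepsilon_0^{-1}|\varepsilon|\sqrt M .
\]
\end{lemma}
\begin{proof}
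Take $\varepsilon_0=1$. Cauchy's estimates give $|P'|,|P''|\le CM$ on $[-\frac12,\frac12]$. This proves the first bound if $M\le P(\varepsilon)$. Otherwise, positivity and Taylor's formula give $|P'(\varepsilon)|\le P(\varepsilon)/t+CMt$ for $0<t\le\frac14$, and we take $t=\frac14\sqrt{P(\varepsilon)/M}$. Integration gives the second bound.
\end{proof}

Now let $s,m$ be as in Section \ref{onestep}, and write $s(I)$ for the increment of $s$ over an interval $I$. Since $s$ is onto $\R$, we can divide $\X$ into consecutive intervals $I_i$, $i\in\mathbb Z$, with
\[
m_i\,s(I_i)=h,\qquad m_i:=m(I_i).
\]
We call them cells. Such products are familiar from the spectral theory of strings \cite{KK}. The next proof applies the exponential weight method of Davies \cite{Davies}, with distance counted in cells.

\begin{lemma}\label{kernel}
For complex Borel $b$ with $\|b\|_\infty\le1/4$, there are kernels $p^b(x,y)$, holomorphic in $b$, with the following properties. For real $b$, $p^b>0$ is the time-$h$ transition density of the diffusion with scale $s$ and speed $(1+b)m$, relative to that speed measure. For $x\in I_i$ and $y\in I_j$,
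\begin{align}
|p^b(x,y)|&\le M_h(x,y):=\frac{Ce^{-\kappa|i-j|}}{\sqrt{m_im_j}},\label{Mh}\\
|p^b(x,y)-p^b(x,y')|&\le C\Big(\frac{|s(y)-s(y')|}{h\,m_i}\Big)^{1/2}.\label{holder}
\end{align}
Here $\kappa=1/30$ and $C$ is an absolute constant.
\end{lemma}
\begin{proof}
In this proof, primes on functions are derivatives with respect to $s$. Let $\mathcal V$ be the Hilbert space of locally absolutely continuous functions with
\[
\|u\|^2=\int|u'|^2ds+\frac1h\int|u|^2dm<\infty .
\]
As $s$ is onto $\R$, this is the domain of the Dirichlet form $\int|u'|^2ds$ of each diffusion in the statement \cite[Section 2.2.3]{CF}. Let $\|u\|_i$ be the same norm restricted to $I_i$. Averaging $|u(x)|^2\le2|u(y)|^2+2s(I_i)\int_{I_i}|u'|^2ds$ over $y\in I_i$ with respect to $m$ gives
\begin{equation}\label{cell}
\sup_{I_i}|u|^2\le\frac{2h}{m_i}\|u\|_i^2=2s(I_i)\|u\|_i^2 .
\end{equation}

Let $\lambda$ lie in the sector $\Sigma=\{|\arg(\lambda-1/h)|\le2\pi/3\}$. Then $|\lambda|\ge\sqrt3/(2h)$, and $\phi=\arg\lambda$ satisfies $|\phi|\le2\pi/3$. Consider the symmetric bilinear form
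\[
\mathfrak a(u,v)=\int u'v'\,ds+\lambda\int(1+b)uv\,dm .
\]
Since $\cos(\phi/2)\ge\frac12$ and $\operatorname{Re}[e^{\mathrm i\phi/2}(1+b)]\ge\frac14$, we have
\[
\operatorname{Re}\big[e^{-\mathrm i\phi/2}\mathfrak a(u,\bar u)\big]\ge\tfrac15\|u\|^2 .
\]
By Lax--Milgram there is a unique $\mathcal G=\mathcal G^b_\lambda(x,\cdot)\in\mathcal V$ with $\mathfrak a(\mathcal G,v)=v(x)$ for all $v\in\mathcal V$. It is holomorphic in $(\lambda,b)$ and symmetric in its two space variables.

Let $\iota$ be continuous, affine in $s$ on each cell, and increasing by one across each cell. For $l\ge0$ put $\vartheta=\min(|\iota-\iota(x)|,l)$ and $u=e^{\kappa\vartheta}\mathcal G\in\mathcal V$. Since $|\vartheta'|\le1/s(I_j)$ on $I_j$, \eqref{cell} gives $\int|\vartheta'u|^2ds\le2\|u\|^2$. Hence
\[
\big|\mathfrak a(e^{-\kappa\vartheta}u,e^{\kappa\vartheta}\bar u)-\mathfrak a(u,\bar u)\big|\le(2\sqrt2\kappa+2\kappa^2)\|u\|^2\le\tfrac1{10}\|u\|^2 .
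\]
The first term on the left equals $\bar u(x)$. Thus $\|u\|^2\le10|u(x)|$, and \eqref{cell} gives $\|u\|\le10\sqrt{2h/m_i}$. Take $l=0$ for the first bound below. For the second, use \eqref{cell} on $I_j$ and let $l\to\infty$:
\begin{equation}\label{green}
\|\mathcal G^b_\lambda(x,\cdot)\|\le C\sqrt{h/m_i},\qquad |\mathcal G^b_\lambda(x,y)|\le\frac{Ch\,e^{-\kappa|i-j|}}{\sqrt{m_im_j}} .
\end{equation}

Let $\Gamma$ consist of the two rays $\arg(\lambda-1/h)=\pm7\pi/12$, oriented upwards, and set
\begin{equation}\label{contour}
p^b(x,y)=\frac1{2\pi\mathrm i}\int_\Gamma e^{\lambda h}\mathcal G^b_\lambda(x,y)\,d\lambda .
\end{equation}
For real $b$, $\mathcal G^b_\lambda$ is the Green function of the diffusion. By the spectral representation, \eqref{contour} is then its continuous and strictly positive transition density \cite[Section 4.11]{IM}. Finally, $\int_\Gamma|e^{\lambda h}||d\lambda|=C/h$, so \eqref{green} gives \eqref{Mh} and \eqref{holder}.
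\end{proof}

\subsection{Proof of Proposition \ref{bias}}
Let $x$ be admissible, $y\in J(x)$ and $z=|y-x|/(\gamma(x)\sqrt h)$. Write $\gamma,\Lambda,F$ for the values at $x$. On $J(x)$ we have $|f/g^2|\le CF\Lambda^2/\gamma\le C/(\gamma\sqrt h)$. The parameter derivatives of $f/g^2$ obey the same bound multiplied by $\Lambda^n$. Therefore, for $|j|\le d+2$ and all $\alpha$,
\begin{equation}\label{bounds}
|\partial^je_\alpha(x,y)|+\frac\gamma{\sqrt h}|\partial^jV_\alpha(x,y)|\le C\Lambda^ne^{Cz},\qquad
|\partial^j\Psi_\alpha(x,y)|\le CF\Lambda^ne^{Cz}.
\end{equation}

If $X_{t_{k-1}}$ is admissible, let $\tau_k$ be the minimum of $t_k$ and the first time after $t_{k-1}$ at which $X$ reaches an endpoint of $J(X_{t_{k-1}})$. Otherwise let $\tau_k=t_{k-1}$. Put
\[
Z_k=\sup_{t_{k-1}\le t\le\tau_k}\frac{|X_t-X_{t_{k-1}}|}{\gamma(X_{t_{k-1}})\sqrt h}.
\]
On the window we have $|f_0|\le4\gamma/\sqrt h$ and $g_0\le2\gamma$. The exponential martingale inequality gives
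\begin{equation}\label{tail}
\PP(Z_k\ge4+z\mid\mathcal F_{t_{k-1}})\le2e^{-z^2/8},\qquad z\ge0 .
\end{equation}
Define the stopped summand
\[
\Psi_k^*(\alpha)=\begin{pmatrix}w_\alpha(X_{t_{k-1}})\,S_\alpha(X_{t_{k-1}},X_{\tau_k})\\[2pt]
h^{-1}a_\sigma(X_{t_{k-1}})\big(U_\alpha(X_{t_{k-1}},X_{\tau_k})-(\tau_k-t_{k-1})\big)\end{pmatrix}.
\]
By \eqref{bounds} and \eqref{tail}, the stopped local martingales of Lemma \ref{ito} have conditionally integrable suprema. So $\Psi_k^*(\alpha_0)$ has conditional mean zero.

The stopped summand equals the $k$th summand of \eqref{G} unless $Z_k=\rho/\sqrt h$, which cannot happen if $\rho=\infty$. On that event both have $C^1(\Theta)$ norm at most $CF\Lambda^ne^{C\rho/\sqrt h}$. By Assumption \ref{A3},
\[
C\exp\big(C\rho/\sqrt h-(\rho/\sqrt h-4)^2/8\big)\le h\delta_N
\]
for large $N$. Hence
\begin{equation}\label{remainder}
\E\Big[\big\|\chi_k\Psi_\cdot(X_{t_{k-1}},X_{t_k})-\Psi_k^*\big\|_{C^1(\Theta)}\,\Big|\,\mathcal F_{t_{k-1}}\Big]\le(F\Lambda^n)(X_{t_{k-1}})\,h\delta_N ,
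\end{equation}
which proves the proposition.\qed

\subsection{Proof of Proposition \ref{hellinger}}
Multiplying $m$ by a constant and dividing $s$ by it does not change the diffusion. So we may assume that $m$ is a probability measure. Write $p=p^0$. For bounded real $b$, let $\dot p[b]$ be the derivative of $p^{\varepsilon b}$ at $\varepsilon=0$, which is linear in $b$. We first prove
\begin{equation}\label{fisher}
\big\|\dot p[b]/p\big\|_{L^2(Q_m)}\le C\|b\|_{L^9(m)} .
\end{equation}

Let $x\in I_i$ and $z\in I_k$. The Green function is the Laplace transform of a positive function. For real $\lambda>0$ it is maximal on the diagonal, by the strong Markov property. Thus, on the line $\operatorname{Re}\lambda=1/h$,
\[
|\mathcal G^0_\lambda(x,z)|\le\mathcal G^0_{1/h}(x,z)\le\mathcal G^0_{1/h}(x,x)\le Ch/m_i .
\]
The bound \eqref{green} holds on all of $\Sigma$. Each ray of $\Gamma$ bisects the angle between this line and an edge of $\Sigma$. The three lines theorem, in the variable $\log(\lambda-1/h)$, therefore gives
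\begin{equation}\label{interp}
|\mathcal G^0_\lambda(x,z)|\le Ch\,e^{-\kappa|i-k|/2}m_i^{-3/4}m_k^{-1/4},\qquad\lambda\in\Gamma .
\end{equation}
For $z\in I_k$ set $\Xi_r(z)=\sum_ie^{-\kappa|i-k|/2}(m_i/m_k)^{1/r}$. Young's convolution inequality shows that $\|\Xi_r\|_{L^r(m)}\le C$ for $r\ge1$.

Suppose that $|b|\le\mathbf 1_E$. We use the resolvent identity
\[
\mathcal G^{\varepsilon b}_\lambda(x,y)-\mathcal G^0_\lambda(x,y)=-\lambda\varepsilon\int\mathcal G^0_\lambda(x,z)\,b(z)\,\mathcal G^{\varepsilon b}_\lambda(z,y)\,m(dz).
\]
Bound the first kernel by \eqref{interp} and the second by \eqref{green}. Since $\int_\Gamma|\lambda e^{\lambda h}||d\lambda|=C/h^2$, H\"older's inequality yields
\[
\iint\sup_{|\varepsilon|<1/4}|p^{\varepsilon b}-p|\,dm\,dm\le C\int_E\Xi_4\,\Xi_2\,dm\le C\,m(E)^{1/4}.
\]
Lemma \ref{glaeser}, applied for each $(x,y)$, now gives $\|\dot p[b]/p\|_{L^2(Q_m)}\le Cm(E)^{1/8}$.

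For bounded $b$ with $\|b\|_{L^9}=1$, split $b$ over the sets $\{|b|\le1\}$ and $\{2^l<|b|\le2^{l+1}\}$, $l\ge0$. The $l$th set has measure at most $2^{-9l}$, and $\sum_l2^{l+1}2^{-9l/8}<\infty$. This proves \eqref{fisher}.

For bounded $b$, the path $t\mapsto Q_{e^{tb}m}$ has positive densities, differentiable in $t$. Its score at $t$ is
\[
(\dot p[b]/p)(x,y)+b(x)+b(y)-\int b\,d\pi_t ,
\]
with $p$ and $\dot p$ computed for the speed measure $e^{tb}m$. By \eqref{fisher}, its $L^2$ norm is at most $C\|b\|_{L^9(\pi_t)}$. Integrating the derivative of the root density over $t$ proves the proposition for bounded $b$.

In general, apply this to $b\mathbf 1_\K$ and let the compact interval $\K$ increase to $\X$. The normalising constants converge uniformly in $t$. The pair laws converge in total variation, because the invariant laws do and the diffusions agree until they leave $\K$.\qed

\section{Proofs of consistency, asymptotic normality and efficiency}\label{appB}
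\subsection{Auxiliary results}
We may assume that $X$ is stationary. Indeed, the law of $(X,W)$ for any initial density is absolutely continuous with respect to the stationary law. All $o_\PP$ and $O_\PP$ statements therefore transfer, including the hypotheses of the martingale central limit theorem. We write $\hat t=t_{k-1}$ for $t\in[t_{k-1},t_k)$.

\begin{lemma}\label{basic}
Let $h\to0$ and $T\to\infty$.
\begin{itemize}
\item[(i)] If $\varphi\in L^r(\mu_0)$ with $1\le r<\infty$, then $\varphi(X_t)-\varphi(X_0)\to0$ in $L^r$ as $t\to0$.
\item[(ii)] If $\varphi\in L^1(\mu_0)$, then $N^{-1}\sum_k\varphi(X_{t_{k-1}})\to\int\varphi\,d\mu_0$ in $L^1$.
\item[(iii)] $h^{-1/2}\sup_{t\le h}|X_t-X_0-g_0(X_0)W_t|\to0$ in probability.
\item[(iv)] $\Delta_N\xrightarrow{d}\mathcal N(0,\bC)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), approximate $\varphi$ in $L^r(\mu_0)$ by a bounded continuous function and use stationarity. Then (ii) follows from the ergodic theorem. For (iii), stop $X$ when it leaves a large compact interval $\K$. The drift contributes $O(\sqrt h)$, and the martingale term tends to zero by Doob's inequality and (i) for $g_0\mathbf 1_\K$. In (iv), the martingale differences $\ell(X_{t_{k-1}},\xi_k)$ have one fixed square integrable law, so the Lindeberg condition holds. Their conditional covariances average to $\bC$ by (ii).
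\end{proof}

\begin{lemma}\label{sobolev}
Let $\Phi_N$ be random elements of $C^{d+2}(\Theta)$ with $\sup_{N,\alpha}\E|\partial^j\Phi_N(\alpha)|<\infty$ for $|j|\le d+2$. If $\Phi_N(\alpha)$ converges in probability to a constant $\Phi(\alpha)$ for every $\alpha$, then $\Phi_N\to\Phi$ in $C^1(\Theta)$ in probability.
\end{lemma}
\begin{proof}
The sequence is bounded in probability in the Sobolev space $W^{d+2,1}$, which embeds compactly in $C^1(\Theta)$. So it is tight in $C^1(\Theta)$, and the pointwise limits identify its limit.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\emph{Step 1: an exact decomposition.} For $t\in[t_{k-1},t_k)$ let $\chi_t^*=\mathbf 1\{t<\tau_k\}$, and put
\begin{align*}
A_t(\alpha)&=\chi_t^*\,w_\alpha(X_{\hat t})\,e_\alpha(X_{\hat t},X_t)\,g_0(X_t),\\
B_t(\alpha)&=h^{-1/2}\chi_t^*\,a_\sigma(X_{\hat t})\,V_\alpha(X_{\hat t},X_t)\,g_0(X_t).
\end{align*}
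By Lemma \ref{ito}, the two components of $\sum_k\Psi_k^*$ are $TH_N$ and $N(\sqrt hK_N+R_N)$, where
\begin{gather*}
H_N(\alpha)=\frac1T\int_0^TA_t\big(dW_t+c_\alpha(X_t)dt\big),\qquad
K_N(\alpha)=\frac1T\int_0^TB_t\big(dW_t+c_\alpha(X_t)dt\big),\\
R_N(\sigma)=\frac1T\int_0^T\chi_t^*\,a_\sigma(X_{\hat t})\Big(\frac{g_0^2(X_t)}{g^2(X_t;\sigma)}-1\Big)dt .
\end{gather*}
These identities provide versions of $H_N,K_N,R_N$ in $C^{d+2}(\Theta)$. Define $\bar H_N,\bar K_N$ by $G_N^\theta=T\bar H_N$ and $G^\sigma_N=N(\sqrt h\bar K_N+R_N)$. By \eqref{remainder},
\begin{equation}\label{bar}
\|\bar H_N-H_N\|_{C^1}+\|\bar K_N-K_N\|_{C^1}=O_\PP(\delta_N).
\end{equation}

\emph{Step 2: limits in $C^1$.} By \eqref{bounds}, the quantities $A_t$, $B_t$, $\chi_t^*c_\alpha(X_t)$ and the integrand of $R_N$, with their derivatives up to order $d+2$, are bounded on the $k$th step by
\[
Y_k=C(F\Lambda^n)(X_{t_{k-1}})\,e^{CZ_k}.
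\]
The variables $Y_k^2$ are uniformly integrable, by \eqref{tail} and Assumption \ref{A2}(ii). We may thus differentiate under the integrals, and the moment hypothesis of Lemma \ref{sobolev} holds for $H_N,K_N,R_N$.

Fix $\alpha$, and let $t=vh$ with $v\in(0,1)$. Then $\chi_t^*\to1$ and $e_\alpha(X_0,X_t)\to1$ in probability. At each Lebesgue point $x$ of $g^{-2}(\cdot;\sigma)$, we have $V_\alpha(x,y)/(y-x)\to2/g^2(x;\sigma)$ as $y\to x$. Almost surely $X_0$ is such a point. Lemma \ref{basic}(i),(iii), uniform integrability, and dominated convergence in $v$ give
\begin{equation}\label{tangent}
\begin{aligned}
&\frac1T\int_0^T\E\big|A_t-(w_\alpha g_0)(X_{\hat t})\big|^2dt\to0,\\
&\frac1T\int_0^T\E\Big|B_t-2\frac{a_\sigma g_0^2}{g^2}(X_{\hat t})\,\frac{W_t-W_{\hat t}}{\sqrt h}\Big|^2dt\to0 .
\end{aligned}
\end{equation}

The $dW$ terms of $H_N$ and $K_N$ are $O_\PP(T^{-1/2})$. In the $dt$ terms, we can substitute the approximations \eqref{tangent} and replace $c_\alpha(X_t)$ by $c_\alpha(X_{\hat t})$, with an error tending to zero in $L^1$. For $K_N$, what remains is an average of $N$ martingale differences with bounded second moments. For $H_N$ and $R_N$, Lemma \ref{basic}(i),(ii) applies. By Lemma \ref{sobolev} and \eqref{bar}, in $C^1(\Theta)$ and in probability,
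\begin{equation}\label{limits}
\bar H_N\to H=\int w_\alpha g_0c_\alpha\,d\mu_0,\qquad\bar K_N\to0,\qquad R_N\to R=\int a_\sigma\Big(\frac{g_0^2}{g^2}-1\Big)d\mu_0 .
\end{equation}
At $\alpha_0$ we have $H=0$, $R=0$, $\partial_\theta H=-\bC_\theta$, $\partial_\theta R=0$ and $\partial_\sigma R=-\bC_\sigma$.

\emph{Step 3: consistency.} Up to terms free of the parameter and positive factors, the two preliminary contrasts are
\[
\frac1N\sum_k\chi_k\Big[\log\frac g\gamma+\frac{(\Delta_kX)^2}{2hg^2}\Big]\qquad\text{and}\qquad
\frac1T\sum_k\chi_k\frac{hf^2-2f\Delta_kX}{\gamma^2},
\]
with coefficients evaluated at $X_{t_{k-1}}$. Stop each step at $\tau_k$. As in \eqref{remainder}, the error is uniformly $O_\PP(\delta_N)$. In the first contrast use Lemma \ref{basic}(iii) and uniform integrability. In the second, write the stopped increment as $\int\chi_t^*(f_0\,dt+g_0\,dW_t)$. As in Step 2, the contrasts converge uniformly on $\Theta$ to
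\[
\int\Big[\log\frac g\gamma+\frac{g_0^2}{2g^2}\Big]d\mu_0\qquad\text{and}\qquad\int\frac{(f-f_0)^2-f_0^2}{\gamma^2}\,d\mu_0 .
\]
By Assumption \ref{A2}(iii), the first limit is minimised only at $\sigma_0$. At $\sigma=\sigma_0$, the second is minimised only at $\theta_0$. Hence $\tilde\alpha_N\to\alpha_0$ in probability.

The map $\Phi_N=(G_N^\theta/T,G_N^\sigma/N)$ converges in $C^1$ to $(H,R)$. This limit vanishes at $\alpha_0$ and has an invertible block triangular Jacobian $\mathbf J$ there. On a small fixed ball around $\alpha_0$, the map $\alpha\mapsto\alpha-\mathbf J^{-1}\Phi_N(\alpha)$ is therefore a contraction into the ball, with probability tending to one. Its fixed point is the only zero of $G_N$ in the ball, and it tends to $\alpha_0$. As $\tilde\alpha_N\to\alpha_0$, this zero is $\hat\alpha_N$ with probability tending to one.

\emph{Step 4: the expansion.} We have
\[
D_N\,\partial_\alpha\Phi_N\,D_N^{-1}=\begin{pmatrix}\partial_\theta\bar H_N&\sqrt h\,\partial_\sigma\bar H_N\\ \partial_\theta\bar K_N&\sqrt h\,\partial_\sigma\bar K_N+\partial_\sigma R_N\end{pmatrix}.
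\]
By \eqref{limits}, this tends to $-\bC$ uniformly on the segment from $\alpha_0$ to $\hat\alpha_N$. Taylor's formula gives
\[
D_N(\hat\alpha_N-\alpha_0)=(\bC^{-1}+o_\PP(1))\,D_N\Phi_N(\alpha_0).
\]
Since $c_{\alpha_0}=0$ and $R_N(\sigma_0)=0$, \eqref{bar} gives
\[
D_N\Phi_N(\alpha_0)=\frac1{\sqrt T}\int_0^T\begin{pmatrix}A_t(\alpha_0)\\B_t(\alpha_0)\end{pmatrix}dW_t+O_\PP(\sqrt T\delta_N).
\]
The first term is $\Delta_N+o_\PP(1)$, by \eqref{tangent}, It\^o's isometry and the identity $2\int_{t_{k-1}}^{t_k}(W_t-W_{\hat t})\,dW_t=h(\xi_k^2-1)$. With Lemma \ref{basic}(iv), this proves the theorem.\qed

\subsection{Proof of Theorem \ref{lan}}
Write $u=(u_\theta,u_\sigma)$ and $g_N=g(\cdot;\sigma_N)$. Normalise the true scale $s$ so that the true speed measure is $m=\mu_0$. We pass from $\alpha_0$ to $\alpha_N$ through the diffusion with coefficient $g_N$ and drift $f_0g_N^2/g_0^2$. It has scale $s$ and speed $(g_0^2/g_N^2)m$. By Assumption \ref{A1},
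\begin{equation}\label{ratio}
\Lambda^{-2}\le g_0^2/g_N^2\le\Lambda^2,\qquad|\log(g_0^2/g_N^2)|\le C\Lambda/\sqrt N .
\end{equation}
Its invariant law $\mu'$ thus satisfies $\mu'\le C\Lambda^2\mu_0$ and tends to $\mu_0$ in total variation.

Let $\Pi_0,\Pi',\Pi_N$ be the time-$h$ kernels of the true, the intermediate and the $\alpha_N$ diffusion. They have positive densities. As functions of $(X_0,X_h)$, define
\[
\zeta'=\sqrt N\Big(\sqrt{d\Pi'/d\Pi_0}-1\Big),\qquad\zeta''=\sqrt N\Big(\sqrt{d\Pi_N/d\Pi'}-1\Big),\qquad z_h=\frac{X_h-X_0}{g_0(X_0)\sqrt h}.
\]
We use one elementary fact twice. Suppose that $Y_N-Y_N^0\to0$ in probability, that $Y_N^0$ has a fixed square integrable law, and that $\E Y_N^2\to\E(Y_N^0)^2$. Then $Y_N^2$ is uniformly integrable, so $Y_N-Y_N^0\to0$ in $L^2$.

\begin{lemma}[Change of speed]\label{speed}
Under $\PP_{\alpha_0}$, $\zeta'-\frac12u_\sigma^\top a_{\sigma_0}(X_0)(\xi_1^2-1)\to0$ in $L^2$.
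\end{lemma}
\begin{proof}
Fix a compact interval $\K\subset\X$. The functions $b_N=\sqrt N(g_0^2/g_N^2-1)\mathbf 1_\K$ converge uniformly to $b=-2u_\sigma^\top a_{\sigma_0}\mathbf 1_\K$. Let $\Pi^\K$ and $\mu^\K$ be the kernel and invariant law for the speed measure $(1+b_N/\sqrt N)m$. Define $\zeta^\K$ like $\zeta'$, with $\Pi^\K$ in place of $\Pi'$. Choose $\varepsilon_0$ with $\varepsilon_0\sup_N\|b_N\|_\infty\le1/4$.

\emph{Step 1: a local limit.} Let $\varpi$ be the density of $m$, and let $x$ be a Lebesgue point of $g_0^{-2}$ and $b$. Put
\[
P_N(\varepsilon,z)=\sqrt h\,g_0(x)\varpi(x)\,p^{\varepsilon b_N}(x,y),\qquad y=x+\sqrt h\,g_0(x)z .
\]
Cells meeting a fixed compact set have length and mass of exact order $\sqrt h$. By Lemma \ref{kernel} and Cauchy's estimates, the $P_N$ are bounded and equicontinuous on compact subsets of $\{|\varepsilon|<\varepsilon_0\}\times\R$.

For real $\varepsilon$, start the diffusion with speed $(1+\varepsilon b_N)m$ at $x$. Then $s(X_t)-s(x)$ is a Brownian motion $\beta$ run with the inverse of the clock $\int_0^v\nu_N(\beta_r)dr$, where
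\[
\nu_N\big(s(y)-s(x)\big)=\frac{1+\varepsilon b_N(y)}{s'(y)^2g_0(y)^2}.
\]
After Brownian scaling, the clock is $\int_0^v\nu_N(\sqrt h\beta_r)dr$. The functions $\nu_N(\sqrt h\,\cdot)$ converge in $L^1_{\rm loc}$ to the constant $(1+\varepsilon b(x))/(s'g_0)^2(x)$. By the occupation time formula, the clock converges to a linear one. Hence $z_h$ converges in law to $\mathcal N(0,1/(1+\varepsilon b(x)))$.

The density of $z_h$ is $P_N(\varepsilon,z)(1+\varepsilon b_N(y))\varpi(y)/\varpi(x)$. The factor multiplying $P_N$ tends to $1+\varepsilon b(x)$ in $L^1_{\rm loc}(dz)$. This identifies every subsequential limit for real $\varepsilon$, and then for complex $\varepsilon$ by holomorphy. Thus
\[
P_N(\varepsilon,z)\to\big(2\pi(1+\varepsilon b(x))\big)^{-1/2}\exp\big(-(1+\varepsilon b(x))z^2/2\big)
\]
locally uniformly, together with the $\varepsilon$-derivatives. For almost every $x$, locally uniformly in $z$, we obtain
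\begin{equation}\label{local}
\zeta^\circ:=\sqrt N\Big(\sqrt{p^{b_N/\sqrt N}/p^0}-1\Big)(x,y)\longrightarrow-\tfrac14b(x)(1+z^2).
\end{equation}

\emph{Step 2: second moments.} Lemmas \ref{glaeser} and \ref{kernel} give $(\zeta^\circ)^2p^0\le CM_h$ everywhere. Fix a compact interval $\K'$ and $r>0$. On $\{x\in\K',|z|\le r\}$, the integrand of $\E(\zeta^\circ)^2$ is bounded in the variables $(x,z)$. It converges in measure by Step 1, so this part of the integral converges.

For the rest, Young's inequality gives
\[
\iint_{x\notin\K'}M_h\,dm\,dm\le C\sum_{i,j}\sqrt{m(I_i\setminus\K')}\sqrt{m_j}\,e^{-\kappa|i-j|}\le C\sqrt{m(\X\setminus\K')}.
\]
If $x\in\K'$ and $|z|>r$, then $|i-j|\ge c_{\K'}r-1$ for small $h$. This region contributes at most $Ce^{-\kappa c_{\K'}r}$. Letting $r\to\infty$ and then $\K'\uparrow\X$, we get
\[
\E(\zeta^\circ)^2\to\tfrac1{16}\E\big[b(X_0)^2(1+\xi_1^2)^2\big].
\]
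By \eqref{local} and Lemma \ref{basic}(iii), it follows that $\zeta^\circ+\frac14b(X_0)(1+\xi_1^2)\to0$ in $L^2$.

Now $d\Pi^\K/d\Pi_0=(1+b_N(y)/\sqrt N)\,p^{b_N/\sqrt N}/p^0$. So $\zeta^\K=(1+o(1))\zeta^\circ+\frac12b(X_h)+o(1)$, with uniform errors. By Lemma \ref{basic}(i),
\begin{equation}\label{compact}
\zeta^\K-\tfrac12(u_\sigma^\top a_{\sigma_0}\mathbf 1_\K)(X_0)(\xi_1^2-1)\to0\quad\text{in }L^2 .
\end{equation}

\emph{Step 3: removing $\K$.} For large $N$ we have $\mu_0\le2\mu^\K$. The distance $\He$ decreases on taking marginals. Together with the triangle inequality, this gives
\[
N^{-1/2}\|\zeta'-\zeta^\K\|_{L^2}=\He(\mu_0\otimes\Pi',\mu_0\otimes\Pi^\K)\le2\sqrt2\,\He(\mu'\otimes\Pi',\mu^\K\otimes\Pi^\K).
\]
The two speed measures agree on $\K$. Proposition \ref{hellinger} and \eqref{ratio} yield
\[
\limsup_N\|\zeta'-\zeta^\K\|_{L^2}\le C\Big(\int_{\X\setminus\K}\Lambda^{11}d\mu_0\Big)^{1/9},
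\]
with $C$ independent of $\K$. Combine this with \eqref{compact} and let $\K\uparrow\X$.
\end{proof}

The next lemma conditions a Girsanov density on the observations. This idea goes back to Le Cam and Yang \cite{LY} and is also used in \cite{Ning}. Let $\eta=u_\theta^\top\partial_\theta f(\cdot;\alpha_0)/g_0$.

\begin{lemma}[Change of drift]\label{drift}
Under $\mu_0\otimes\Pi'$, $\zeta''-\frac12\eta(X_0)z_h\to0$ in probability and $\E(\zeta'')^2\to\frac14\int\eta^2d\mu_0$.
\end{lemma}
\begin{proof}
We first take $X$ to be the stationary intermediate diffusion, with driving noise $W$. Let $\eta_N=(f(\cdot;\alpha_N)-f_0g_N^2/g_0^2)/g_N$. Then $\sqrt T\eta_N\to\eta$ pointwise and $|\sqrt T\eta_N|\le CF\Lambda^n$. So the convergence holds in $L^2(\Lambda^2\mu_0)$. Neither diffusion leaves $\X$, so
\[
\D=\exp\Big(\int_0^h\eta_N(X_t)\,dW_t-\frac12\int_0^h\eta_N^2(X_t)\,dt\Big)
\]
has mean one, and $d\Pi_N/d\Pi'=\bar\D:=\E[\D\mid X_0,X_h]$.

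All marginals are bounded by $C\Lambda^2\mu_0$, and $g_N\to g_0$ locally uniformly. The proofs of Lemma \ref{basic}(i),(iii) therefore apply. They show that $z_h-\xi_1$ and $\sqrt N\log\D-\eta(X_0)\xi_1$ tend to zero in probability.

The nonnegative variables $N(\D-1-\log\D)$ thus converge in law to a limit with mean $\frac12\int\eta^2d\mu_0$. Their means are $\frac12\int T\eta_N^2\,d\mu'$, which tend to the same value. Hence they are uniformly integrable. Since $(\sqrt x-1)^2\le x-1-\log x$, so are the variables $N(\sqrt\D-1)^2$. The function $(\sqrt x-1)^2$ is convex, so Jensen's inequality gives uniform integrability of $(\zeta'')^2$.

It also follows that $\sqrt N(\D-1)-\eta(X_0)\xi_1\to0$ in $L^1$. The variables $\eta(X_0)\xi_1$ are uniformly integrable and differ by $o_\PP(1)$ from $\eta(X_0)z_h$, a function of $(X_0,X_h)$. By truncation, conditioning on $(X_0,X_h)$ changes them by $o(1)$ in $L^1$. Therefore $\sqrt N(\bar\D-1)-\eta(X_0)\xi_1\to0$ in $L^1$. This proves both claims under $\mu'\otimes\Pi'$.

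Finally, $d\mu_0/d\mu'\to1$ pointwise, and this density is uniformly bounded on $\{\Lambda\le\sqrt N\}$ by \eqref{ratio}. The complement has $\mu_0$-measure $o(1/N)$, while $\E[(\zeta'')^2\mid X_0]\le2N$. So both claims hold under $\mu_0\otimes\Pi'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lan}]
Let $\zeta_k=\sqrt N(\sqrt{d\Pi_N/d\Pi_0}-1)(X_{t_{k-1}},X_{t_k})$. Then
\[
\zeta_1=\zeta'+\sqrt{d\Pi'/d\Pi_0}\;\zeta'' .
\]
By Lemma \ref{speed}, $d\Pi'/d\Pi_0\to1$ in $L^1(\mu_0\otimes\Pi_0)$. By Lemma \ref{drift}, the second term is therefore $\frac12\eta(X_0)\xi_1+o_\PP(1)$ under $\PP_{\alpha_0}$. Its second moment is that of $\zeta''$ under $\mu_0\otimes\Pi'$, so the error tends to zero in $L^2$. By stationarity, uniformly in $k$,
\begin{equation}\label{dqm}
\E\big|\zeta_k-\tfrac12u^\top\ell(X_{t_{k-1}},\xi_k)\big|^2\to0 .
\end{equation}

The rest is Le Cam's classical expansion. The $\zeta_k^2$ are uniformly integrable, so $\max_k|\zeta_k|/\sqrt N\to0$ in probability. By \eqref{dqm}, Lemma \ref{basic}(ii) and the weak law for uniformly integrable martingale differences, both $N^{-1}\sum_k\zeta_k^2$ and $N^{-1}\sum_k\E[\zeta_k^2\mid\mathcal F_{t_{k-1}}]$ tend to $\frac14u^\top\bC u$.

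Each likelihood ratio has conditional mean one, so $2\sqrt N\,\E[\zeta_k\mid\mathcal F_{t_{k-1}}]=-\E[\zeta_k^2\mid\mathcal F_{t_{k-1}}]$. Centring the $\zeta_k$ and using \eqref{dqm} with the orthogonality of martingale differences, we get
\[
\frac2{\sqrt N}\sum_k\zeta_k=u^\top\Delta_N-\frac14u^\top\bC u+o_\PP(1).
\]
The log-likelihood ratio equals
\[
2\sum_k\log\Big(1+\frac{\zeta_k}{\sqrt N}\Big)=\frac2{\sqrt N}\sum_k\zeta_k-\frac1N\sum_k\zeta_k^2+o_\PP(1),
\]
which gives the result.
\end{proof}

\subsection{Proof of Proposition \ref{euler}}
Let $\Omega_t=\omega(X_t)-\omega(X_{\hat t})$. The coefficient $g_0$ is bounded above and below, and $\mu_0$ has Gaussian tails. So $\Delta_kX+hX_{t_{k-1}}$ differs from $\int_{t_{k-1}}^{t_k}g_0(X_t)dW_t$ by $O(h^{3/2})$ in $L^2$. It\^o's formula gives
\[
\frac{\hat\sigma^2_{\rm EuM}}{\sigma_0^2}-1=\frac1T\int_0^T(e^{\Omega_t}-1)\,dt+O_\PP(N^{-1/2}+h).
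\]
Both error terms are $o(h^q)$, since $q\le1/2$ and $T\to\infty$. As $\omega$ is bounded, $e^{\Omega_t}-1\ge\Omega_t+c\,\Omega_t^2$.

For a stationary reversible Markov process and $\varphi\in L^2(\mu_0)$, Altmeyer and Chorowski \cite[Theorem 2.2]{AC} show that
\[
\E\Big|\int_0^T\big(\varphi(X_t)-\varphi(X_{\hat t})\big)dt\Big|^2\le CTh\|\varphi\|^2_{L^2(\mu_0)} .
\]
Hence $T^{-1}\int_0^T\Omega_t\,dt=O_\PP(N^{-1/2})$. It remains to bound the quadratic term from below.

Choose a Schwartz function $\phi$ such that $\int e^{\mathrm ivz}\phi(z)dz$ equals $1$ at $v=1$ and vanishes for $v\notin(\frac12,2)$. For all $x$ and $l\ge0$,
\[
\Big|\int\big(\omega(x+2^{-l}z)-\omega(x)\big)\phi(z)\,dz\Big|=\tfrac12\,2^{-lq}.
\]
By the H\"older bound, the region $|z|>r$ contributes at most half of this, for some $r$ independent of $x$ and $l$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{osc}
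\int_{-r}^r\big(\omega(x+2^{-l}z)-\omega(x)\big)^2dz\ge c\,4^{-lq}.
\end{equation}
Given $X_0=x$, we have $X_t=x+g_0(x)W_t+o(\sqrt t)$ in $L^2$. Use the H\"older bound again, and \eqref{osc} with $2^{-l}\le\sqrt t<2^{1-l}$. This gives $\liminf_{t\to0}t^{-q}\,\E_x(\omega(X_t)-\omega(x))^2\ge c$. Consequently there is $c_0>0$ such that
\[
\varphi_h(x):=h^{-1-q}\,\E_x\int_0^h\Omega_t^2\,dt\qquad\text{satisfies}\qquad\liminf_{h\to0}\varphi_h(x)\ge c_0\quad\text{for all }x .
\]
In particular, $\int(c_0-\varphi_h)^+d\mu_0\to0$. The variables $h^{-1-q}\int_{t_{k-1}}^{t_k}\Omega_t^2dt$ are bounded in $L^2$. Centring them at their conditional means gives
\[
\frac{h^{-q}}T\int_0^T\Omega_t^2\,dt=\frac1N\sum_k\varphi_h(X_{t_{k-1}})+O_\PP(N^{-1/2})\ge c_0-o_\PP(1),
\]
which completes the proof.\qed

\end{document}
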